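# Optimal joint inference for multiple dense random precision matrices with proportionally many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ Gaussian graphical models when the sample size $n$ is proportional to the dimension $p$ and a constant fraction of the edges is present. The vectors of edge weights across groups are i.i.d. from a known, bounded, symmetric and nondegenerate law. The diagonals are known constants that keep the eigenvalues away from zero. For every positive limit of $n/p$, we construct a polynomial-time de-biased estimator whose off-diagonal entries are asymptotically normal around the truth. Its covariance is determined by a $K\times K$ fixed-point system and never exceeds the covariance known from the sparse case. No fixed sequence of Lipschitz spectral and odd entrywise operations is more informative about an edge. If the smallest solution of the system is continuous along a specified path, the estimator is asymptotically sufficient for each edge. This determines the mutual information, the Bayes risk and the largest possible power for testing a linear hypothesis across groups. We prove the continuity condition for log-concave weights, for weak edges, and for arbitrary weights when the condition number is small (at most $3$ for one group).

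## 1. Introduction

The zero pattern of a Gaussian precision matrix records which pairs of variables are conditionally independent. With samples from $K$ related populations, one wants to estimate the matrices $\Theta_0^{[1]},\dots,\Theta_0^{[K]}$ together and to decide which entries differ.

Most of the theory concerns sparse graphs. Danaher et al. [1] introduced the fused graphical lasso (FGL), which penalizes both the entries and their differences across groups. For one population, Janková and van de Geer [2] obtained confidence intervals by de-biasing. Ren et al. [3] showed that uniform root-$n$ inference requires degrees of order at most $\sqrt n/\log p$. Kim et al. [4] treated dense graphs with a sparse difference and an approximately sparse inverse Hessian. Zhang et al. [5] de-biased the FGL and tested
$$H_0:\ a_1\Theta^{[1]}_{0ij}+\dots+a_K\Theta^{[K]}_{0ij}=0\tag{1}$$
when the total number of edges is $o(\sqrt n/\log p)$.

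The simulations in [5] go far beyond that assumption. They draw the entries independently, keep a fixed fraction of the edges, and take $n$ comparable to $p$. The reported coverage of nominal $95\%$ intervals ranges from $0.86$ to $0.99$. This raises the question studied here: in such a design, how accurately can any procedure estimate an edge or test (1)?

In the proportional regime, eigenvalue shrinkage is well understood [6, 7], but it uses neither zeros nor similarity between groups. Extensive-rank inference beyond rotational invariance has been studied for additive denoising [8, 9], recently also under entrywise non-Gaussian noise [10, 11]. Li et al. [12] found the Bayes risk of linear regression with an i.i.d. prior and a rotationally invariant design at high temperature. These results do not cover our model. It has order $p^2$ non-Gaussian parameters, observed through a nonlinear Wishart channel, and there is no random design matrix.

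We show that inference on an edge reduces to observing its weight vector $b\in\mathbb R^K$ in Gaussian noise with a particular precision matrix $R_*$. Under the model assumptions (Conditions 1 and 2), this experiment is attained in polynomial time and is optimal within a broad class of algorithms. Under an additional continuity condition (Condition 3), it is optimal among all procedures. The guarantees average over the random weights of the other edges.

Several ingredients come from earlier work.

- The iteration has the form of expectation-consistent and orthogonal message passing [13, 14, 15].
- Its analysis uses graph matrices [16]. Gaussian limits of graph polynomials appear in [17], and free independence of certain graph matrices appears in [18].
- The optimality proof for algorithms follows the orthogonalization idea of [19].
- The converse adapts the area argument of Deshpande and Montanari [20].
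- The link between log-concave matrix models and free conditional expectations is developed in [21].

Section 2 states the main results. Section 3 verifies the continuity condition in several cases. Proofs are in the Appendix.

## 2. Main results

Throughout, $K$ is fixed, $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$. We write $\preceq$ for the positive semidefinite order. A $K\times K$ matrix acts on a $K$-tuple of matrices by linear combination. GOE matrices have off-diagonal variance $1/p$, and $z$ denotes an independent $N(0,I_K)$ vector.

### 2.1. The effective precision

**Condition 1 (Random edge weights).** The vectors $b_{ij}=b_{ji}\in\mathbb R^K$, $i<j$, are i.i.d. with law $\pi$. This law is compactly supported and invariant under $b\mapsto-b$, and $Q=\mathbb Ebb^T$ is positive definite. The matrix $B^{[k]}$ has zero diagonal and off-diagonal entries $b^{[k]}_{ij}/\sqrt p$.

**Condition 2 (Bounded eigenvalues).** The constants $\mu_k$ satisfy $\mu_k>2\sqrt{Q_{kk}}$. Fix
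$$0<\theta_-<\min_k(\mu_k-2\sqrt{Q_{kk}}),\qquad \theta_+>\max_k(\mu_k+2\sqrt{Q_{kk}}).$$
The matrix $\Theta_0^{[k]}$ is $\mu_kI+B^{[k]}$ with its eigenvalues clipped to $[\theta_-,\theta_+]$. Given the weights, the groups are independent, and group $k$ has $n$ i.i.d. observations from $N(0,\Sigma_0^{[k]})$, where $\Sigma_0^{[k]}=(\Theta_0^{[k]})^{-1}$.

With probability tending to one, clipping changes nothing [22]. The law $\pi$ may put mass on $\{b^{[k]}=0\}$ and on $\{b^{[k]}=b^{[l]}\}$, so it can express both absent and shared edges. We treat $\pi$ and $\mu_k$ as known. Let $\widehat\Sigma^{[k]}$ be the sample covariance matrices, and put
$$\gamma_k=\lim p^{-1}\operatorname{tr}\Sigma_0^{[k]}=\frac{\mu_k-\sqrt{\mu_k^2-4Q_{kk}}}{2Q_{kk}}.$$

The answer combines two simpler experiments.

In the *edge experiment* with precision $R\succeq0$, we observe $Rb+R^{1/2}z$ with $b\sim\pi$. Let $\iota(R)$ be the mutual information and $m(R)$ the expected posterior covariance of $b$.

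In the *Gaussian matrix experiment* with parameter $A\succeq Q^{-1}$, we replace $B$ by $Q^{1/2}G$. Besides the samples, we observe
$$\Xi=TB+T^{1/2}G',\qquad T=A-Q^{-1},$$
where $G,G'$ are independent $K$-tuples of independent GOE matrices. With $\widehat B$ the posterior mean, define
$$(M_p)_{kl}=\frac{\mathbb E\operatorname{tr}\big[(B^{[k]}-\widehat B^{[k]})(B^{[l]}-\widehat B^{[l]})\big]}{p+1},\qquad J_p=\frac{2I(B;\text{samples}\mid\Xi)}{p(p+1)}.$$
Lemma 2 shows that these have limits $M(\alpha,A)$ and $J(\alpha,A)$, and expresses them in free probability. They depend on $\pi$ only through $Q$.

For $t\ge0$, consider the system
$$m(R+tI)=(A+R)^{-1}=M(\alpha,A).\tag{2}$$
It has a smallest solution $(R_*(\alpha,t),A_*(\alpha,t))$. This solution is the increasing limit of
$$A_0=Q^{-1},\qquad R_j=M(\alpha,A_{j-1})^{-1}-A_{j-1},\qquad A_j=m(R_j+tI)^{-1}-R_j.\tag{3}$$
We write $R_*,A_*$ for the solution at $(\alpha,0)$.

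### 2.2. Asymptotic normality

A *program* starts from $I,\widehat\Sigma^{[1]},\dots,\widehat\Sigma^{[K]}$. It forms new symmetric matrices by finitely many of the following operations, none of which depends on $p$ except as displayed.

- **Linear:** take a linear combination.
- **Spectral:** form $f(X)$ with $f$ Lipschitz, or a self-adjoint noncommutative polynomial in $f_1(X^1),\dots,f_r(X^r)$ with each $f_l$ bounded and Lipschitz.
- **Entrywise:** form the matrix with zero diagonal and entries $p^{-1/2}\varphi(\sqrt pX^1_{ij},\dots,\sqrt pX^r_{ij})$, with $\varphi$ odd and Lipschitz.

**Theorem 1.** *Under Conditions 1 and 2, there are estimators $\widehat\Theta_d^{[k]}$, computed by a sequence of programs of length $O(\log p)$, such that for any fixed $i\ne j$,*
$$\Big(b_{ij},\ \sqrt p\,\big(\widehat\Theta^{[k]}_{dij}-\Theta^{[k]}_{0ij}\big)_{k\le K}\Big)\to_D\big(b,\ R_*^{-1/2}z\big).$$
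*In particular, for $a\in\mathbb R^K$,*
$$\sqrt n\sum_ka_k\big(\widehat\Theta^{[k]}_{dij}-\Theta^{[k]}_{0ij}\big)\to_DN(0,\sigma_*^2),\qquad\sigma_*^2=\alpha\,a^TR_*^{-1}a,$$
*and this also holds conditionally on $b_{ij}\in H$ whenever $\pi(H)>0$. Moreover,*
$$\sum_ka_k^2\gamma_k^{-2}\le\sigma_*^2\le\sum_ka_k^2\mu_k^2.\tag{4}$$

**Remark 1.** The upper bound in (4) is the limit of the variance $\sum_ka_k^2\{\Theta^{[k]}_{0ii}\Theta^{[k]}_{0jj}+(\Theta^{[k]}_{0ij})^2\}$ used in [5] for very sparse graphs. Intervals of that length therefore remain valid here, even for $p>n$, when they are centered at $\widehat\Theta_d$. The lower bound is the inverse Fisher information when all other entries are known. Since $\mu_k\gamma_k<2$, the two interval lengths differ by a factor less than $2$.

**Theorem 2.** *Assume Conditions 1 and 2, and let $X^1,\dots,X^r$ be produced by any fixed program. For $i\ne j$,*
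$$\big(b_{ij},\sqrt pX^1_{ij},\dots,\sqrt pX^r_{ij}\big)\to_D\big(b,\ \Psi(b+R_*^{-1/2}z,\varepsilon)\big)$$
*for some measurable $\Psi$ and some $\varepsilon$ independent of $(b,z)$.*

Thus no program is more informative about an edge than $\widehat\Theta_{dij}$. This covers any fixed number of ADMM steps for the FGL with penalties proportional to $p^{-1/2}$. These steps may be followed by the correction $2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$, with eigenvalues clipped at any fixed level.

### 2.3. Optimality among all procedures

**Condition 3 (Continuity).** The map $\alpha'\mapsto R_*(\alpha',0)$ is continuous on $(0,\alpha]$, and $t\mapsto R_*(\alpha,t)$ is continuous on $[0,\infty)$.

This is a condition on the $K\times K$ system (2). It holds whenever (2) has a unique solution along these two segments.

**Theorem 3.** *Assume Conditions 1–3.*

*(i) The mutual information per edge satisfies*
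$$\binom p2^{-1}I(B;\text{samples})\to\iota(R_*)+J(\alpha,A_*)-\tfrac12\log\det(I+A_*^{-1}R_*).$$

*(ii) For bounded Borel $\varphi$, put $\eta_\varphi(x)=\mathbb E[\varphi(b)\mid b+R_*^{-1/2}z=x]$. Then, for $i\ne j$,*
$$\mathbb E[\varphi(b_{ij})\mid\text{samples}]-\eta_\varphi\big(\sqrt p\,\widehat\Theta_{dij}\big)\to0\quad\text{in }L^2.$$

*(iii) With the infimum over all estimators,*
$$\inf_{\widehat\Theta}\ p^{-1}\sum_k\mathbb E\|\widehat\Theta^{[k]}-\Theta_0^{[k]}\|_F^2\to\operatorname{tr}m(R_*).$$

Part (ii) says that the $K$ numbers $\widehat\Theta^{[k]}_{dij}$ asymptotically determine the whole posterior law of the edge.

**Corollary 1.** *Assume Conditions 1–3 and $0<\pi(H)<1$. Consider tests of $b_{ij}\in H$ against $b_{ij}\notin H$, with error probabilities computed conditionally on these events. At each asymptotic level, the largest asymptotic power equals the Neyman–Pearson power based on $b+R_*^{-1/2}z$. It is attained by rejecting for small values of $\eta_{1_H}(\sqrt p\,\widehat\Theta_{dij})$.*

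Taking $H=\{b:a^Tb=0\}$ gives the optimal test of (1).

## 3. Verification of the continuity condition

Let $\chi=\max_k(\mu_k+2\sqrt{Q_{kk}})\big/\min_k(\mu_k-2\sqrt{Q_{kk}})$.

**Theorem 4.** *Under Conditions 1 and 2, each of the following implies Condition 3:*

*(a) $\pi$ is log-concave;*

*(b) $\alpha\sum_k\gamma_k^2(b^{[k]})^2\le1$ on the support of $\pi$;*

*(c) $(K+1)\chi^2(\chi^2-1)\le1$;*

*(d) $K=1$ and $\chi\le3$.*

Cases (a) and (b) allow any condition number. Cases (c) and (d) allow every $\alpha$ and every law in Condition 1, including discrete and spike-and-slab laws.

**Remark 2.** We do not prove Theorem 3 without Condition 3. If $R_*$ jumps, Theorems 1 and 2 still hold, but a procedure outside the class of programs might do better. The exact designs simulated in [5] lie on the boundary of our assumptions, with $\mu_k=2\sqrt{Q_{kk}}$ or singular $Q$, and are not covered.

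## Appendix A. Proofs of the theorems

For a random $p\times p$ matrix, write $\|X\|_2^2=p^{-1}\mathbb E\|X\|_F^2$. For tuples $x,y$ in a Hilbert space, $\langle x,y\rangle$ is the matrix of inner products.

We use the following identities [23]. Suppose a vector is observed in Gaussian noise with precision $R$, possibly together with other data, and let $c$ be its posterior covariance. Then
$$\nabla_R(\text{mutual information})=\tfrac12\mathbb Ec,\qquad d(\mathbb Ec)[H]=-\mathbb E[cHc].\tag{5}$$

### A.1. Proof of Theorem 1

We need three lemmas. The first constructs a space whose elements are at once classical random variables, which describe entries, and noncommutative random variables, which describe spectra.

Let $\omega_{ij}=(b_{ij},h_{ij},w_{ij})$, where $h_{ij},w_{ij}$ are independent standard Gaussian vectors in $\mathbb R^K$.

**Lemma 1.** *There is a real Hilbert space $\mathcal H=\mathbb R1\oplus\mathcal D\oplus\mathcal C$ with an involution, and a linear map $y\mapsto\Gamma_y$ from a dense subspace to random matrices, with the following properties.*

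*(a) The space $\mathcal C$ is a centered Gaussian space independent of $\omega$, and $\mathcal D\oplus\mathcal C$ is the space of odd $L^2$ functions of $(\omega,\mathcal C)$. The coordinates of $\omega$ lie in $\mathcal D$.*

*(b) The space $\mathcal H$ is the full Fock space over $\mathcal D$, with its semicircular algebra and trace $\tau$. In particular, orthogonal self-adjoint elements of $\mathcal D$ are free semicircular variables.*

*(c) Say that $X$ represents $x$ if $\limsup\|X-\Gamma_y\|_2\le\|x-y\|$ for all $y$ in the dense subspace. Each operation of Section 2.2 preserves representation. Entrywise operations act on $x-\tau(x)$ through (a), and spectral operations act through (b).*

*(d) If $X^1,\dots,X^r$ represent $x^1,\dots,x^r$ and their joint law with $(\omega_{ij})$ is permutation invariant, then*
$$\big(\omega_{12},(\sqrt pX^l_{12})_l\big)\to_D\big(\omega,(x^l-\tau(x^l))_l\big).$$

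**Proof.** We use simple graphs with two ordered terminals and a centered polynomial $f_e(\omega)$ on each edge. Two kinds are defined recursively.

- A *chain* is a series composition of at least two beads.
- A *bead* is a parallel composition of $r\ge0$ chains and a direct edge whose label satisfies $f(-\omega)=(-1)^{r+1}f(\omega)$. The direct edge may be absent when $r\ge3$ is odd.

A bead has no cut vertex. A chain remains connected after its terminals are deleted. In both kinds, every vertex lies on a simple path between the terminals.

For such a graph $y$ with $v$ vertices, put
$$\Gamma_y(i,j)=p^{-(v-1)/2}\sum_\phi\prod_ef_e(\omega_{\phi(e)}).$$
The sum is over injective maps into $\{1,\dots,p\}$ that send the terminals to $i,j$. Put $\Gamma_1=I$. The involution $y\mapsto y^T$ exchanges the terminals.

*Step 1: entries.* Expand a joint moment of variables $\sqrt p\,\Gamma_y(1,2)$. The factors at the edge $\{1,2\}$ separate from the rest. In a nonzero term every other edge used is repeated, so every internal index is used at least twice. The normalization is $p^{-1/2}$ per internal vertex. Hence only terms that use each internal index exactly twice survive.

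If two vertices share an index in such a term, all their incident edges are matched. By connectedness, the match extends to a terminal-preserving isomorphism between the chains containing them. Injectivity forbids matching two chains of the same bead. These are Wick's rules. The chains therefore converge jointly to Gaussian variables independent of $\omega_{12}$. A bead is asymptotically its direct label times the Wick product of its chains. All joint moments converge.

Define $\langle y,y'\rangle=\lim p^{-1}\mathbb E\operatorname{tr}\Gamma_y^T\Gamma_{y'}$. Factor out null vectors and complete. Let $\mathcal D$ and $\mathcal C$ be the closed spans of beads and chains. Density of polynomials gives (a). Isomorphisms of chains preserve their ordered cut vertices, so $\mathcal C=\bigoplus_{r\ge2}\mathcal D^{\otimes r}$.

*Step 2: moment bounds.* We claim that $\mathbb E\operatorname{tr}(\Gamma_y\Gamma_y^T)^q=O(p)$ for each $q$. Following [16], color the indices independently and uniformly by the vertices of $y$. Then $\Gamma_y$ is $v^v$ times the average of its restrictions to color-preserving maps. It suffices to bound one such restriction, in which only copies of the same edge can coincide.

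Fix a simple path of length $l$ between the terminals. Its $2q$ copies form a closed walk in which every edge is repeated, so they use at most $ql+1$ indices. The $2q$ copies of each other vertex use at most $q$ indices. The total is at most $q(v-1)+1$, which proves the claim.

*Step 3: products.* Let $y$ be a bead, and let $y'=y_1\cdots y_r$ be a series composition of $r\ge1$ beads. We claim that
$$\big\|\Gamma_y\Gamma_{y'}-\Gamma_{yy_1\cdots y_r}-\langle y^T,y_1\rangle\Gamma_{y_2\cdots y_r}\big\|_2\to0,\tag{6}$$
where the empty composition is $1$.

Let $o$ be the common terminal. Split the product according to the other $k$ pairs of vertices that receive equal indices. On each doubled edge, split the product of labels into its mean and a centered part. Delete the edge when the mean is chosen. Let $U$ be the set of vertices, other than the outer terminals, that become isolated.

Summation gives a factor of order $p$ for each vertex in $U$. By the count in Step 1, it gives at most a factor of order $\sqrt p$ in $L^2$ for each other internal vertex. The term therefore has norm $O(p^{(|U|-k)/2})$, whether or not the outer terminals coincide.

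If $U$ is empty, only $k=0$ survives, and this gives the concatenation. Otherwise, $U$ and all its neighbors lie among the $k+1$ shared vertices. Thus $|U|\le k$, and equality requires that $U$ be attached to the rest of each graph through a single vertex $x$.

Every vertex lies on a simple path between terminals, so $U$ is then connected and contains $o$. Since $y$ has no cut vertex, $x$ is its other terminal and $U=y\setminus\{x\}$. The matching part of $y'$ has no cut vertex and is attached only at $x$, so it is $y_1$. These terms give the contraction in (6).

By Step 2 and interpolation, the error in (6) vanishes in every normalized Schatten moment. Thus a bead acts as the sum of a creation and an annihilation operator, which proves (b). Noncommutative polynomials in the $\Gamma_y$ represent the corresponding polynomials in $\mathcal H$.

*Step 4: Lipschitz operations.* For finite combinations of graphs, the entrywise assertion follows from Step 1. The spectral assertion follows from Step 3 by polynomial approximation on the compact limiting spectra, with tails controlled by Step 2.

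All operations are Lipschitz in Frobenius norm with constants independent of $p$. They are also Lipschitz in $\mathcal H$. This extends (c) to all elements. Finally, permutation invariance turns approximation in $\|\cdot\|_2$ into $L^2$ approximation of the rescaled $(1,2)$ entry, which gives (d). ∎

Write $\mathbf b,\mathbf h,\mathbf w$ for the tuples of coordinates of $\omega$ in $\mathcal H$. We have $\widehat\Sigma^{[k]}=(\Sigma_0^{[k]})^{1/2}V_k(\Sigma_0^{[k]})^{1/2}$, where the $V_k$ are independent white Wishart matrices. Couple $V_k$ with a GOE matrix by giving both the same Haar eigenvectors and ordering their eigenvalues. Let $h^{[k]}_{ij}/\sqrt p$ be the off-diagonal entries of this GOE matrix.

Let $\psi_\alpha$ be the bounded monotone map from the semicircle law to the Marchenko–Pastur law. Then $V_k$ represents $\psi_\alpha(\mathbf h_k)$. Hence $\Sigma_0^{[k]}$ and $\widehat\Sigma^{[k]}$ represent
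$$\boldsymbol\sigma_k=(\mu_k+\mathbf b_k)^{-1},\qquad\mathbf s_k=\boldsymbol\sigma_k^{1/2}\psi_\alpha(\mathbf h_k)\boldsymbol\sigma_k^{1/2}.$$

**Lemma 2.** *Let $\zeta$ be a semicircular tuple with covariance $T=A-Q^{-1}$, free from $(\mathbf b,\mathbf h)$. Put $\xi=T\mathbf b+\zeta$, and let a hat denote conditional expectation onto the von Neumann algebra $W^*(\mathbf s,\xi)$. Then $M_p$ and $J_p$ converge, and*
$$M=\langle\mathbf b-\hat{\mathbf b},\mathbf b-\hat{\mathbf b}\rangle,\qquad J(\alpha,A)=\int_0^\alpha\kappa(\alpha',A)\,d\alpha',\qquad\kappa=\sum_k\tau(\log\hat{\boldsymbol\sigma}_k-\log\boldsymbol\sigma_k).$$
*The functions $M,\kappa$ are continuous, and $\nabla_AJ=\frac12(M-A^{-1})$. The map $\mathsf R(\alpha,A)=M^{-1}-A$ is nondecreasing in both arguments, and*
$$\alpha\operatorname{diag}(\mu_k^{-2})\preceq\mathsf R(\alpha,A)\preceq\alpha\operatorname{diag}(\gamma_k^2).\tag{7}$$

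**Proof.** By asymptotic freeness [22], $(B,\widehat\Sigma,\Xi)$ in the Gaussian matrix experiment converges in noncommutative law to $(\mathbf b,\mathbf s,\xi)$. Give tuples of symmetric matrices the inner product $(X,Y)=\frac p2\sum_k\operatorname{tr}X^{[k]}Y^{[k]}$. A GOE tuple is then standard Gaussian.

*Step 1: a log-concave posterior.* Extend $-\log$ from $[\theta_-,\theta_+]$ to a $C^2$ function $\phi$ with $\theta_+^{-2}\le\phi''\le\theta_-^{-2}$. Let $\tilde\nu$ be the probability measure with potential
$$\tfrac12(B,AB)-(\Xi,B)+\tfrac n2\sum_k\operatorname{tr}\big[\phi(\mu_k+B^{[k]})+\widehat\Sigma^{[k]}B^{[k]}\big].$$
Its Hessian is $A+\Lambda(B)$, where $\frac np\theta_+^{-2}\preceq\Lambda\preceq\frac np\theta_-^{-2}$. On the set $E$ where no clipping occurs, $\tilde\nu$ is proportional to the posterior $\nu$, and $\Lambda$ acts on group $k$ by $X\mapsto\frac np\Sigma_0^{[k]}X\Sigma_0^{[k]}$.

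Define $E'\subset E$ using a slightly smaller spectral interval. The mean of $\nu(E'^c)$ is exponentially small. Apply the Poincaré inequality for $\tilde\nu$ to a Lipschitz function equal to $1$ on $E'$ and $0$ outside $E$. This gives
$$\tilde\nu(E')\,\tilde\nu(E^c)\le\text{const}\cdot\tilde\nu(E\setminus E').$$
Hence the expected total variation distance between $\nu$ and $\tilde\nu$ is exponentially small. Their moments grow polynomially in $p$, so we may interchange them below at negligible cost.

*Step 2: posterior means.* By [24, Theorem 1], for each $\epsilon>0$, a fixed number of Langevin steps of fixed size samples $\tilde\nu$ to within $\epsilon$ in $\|\cdot\|_2$, uniformly in $p$. Each step is a Lipschitz spectral operation followed by the addition of fresh GOE matrices.

Let $f$ be a Lipschitz spectral function of one $B^{[k]}$. Given the data, its posterior law is therefore approximated by that of a fixed polynomial in $\widehat\Sigma$, $\Xi$ and independent GOE matrices. Averaging independent runs approximates its posterior mean by such a polynomial too.

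In the limit, the added GOE matrices are free from $(\mathbf b,\mathbf s,\xi)$, so they do not improve the conditional expectation. The limiting Bayes risk of $f$ is thus at least $\|f-\hat f\|^2$. Polynomials in the data approach this value. By orthogonality, they also approximate the posterior mean.

This proves the formula for $M$, and shows that $\mathbb E[\Sigma_0^{[k]}\mid\text{data}]$ has the limiting spectrum of $\hat{\boldsymbol\sigma}_k$. The argument applies along any sequence $(n/p,A_p)\to(\alpha,A)$. The limits are therefore continuous and the convergence is locally uniform.

*Step 3: the next observation is nearly Gaussian.* Let $D$ be deterministic matrices of bounded norm, $G$ independent GOE matrices, and $z_k$ independent standard Gaussian vectors. For fixed polynomials $P_k$, we claim that $(P_k(D,G)z_k)_k$ is within Wasserstein distance $W_2=o(\sqrt p)$ of a centered Gaussian vector.

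Evaluate one matrix-vector product at a time, as in [25]. Inductively, the vectors obtained so far are within $o(\sqrt p)$ of a centered Gaussian family with bounded covariance. Along a subsequence, their normalized inner products converge to constants. Linear combinations and multiplication by $D$ preserve this property.

For a product $Gv$, subtract from $v$ its limiting projection on the earlier inputs $v_i$ of the same matrix. If the remainder is $o(\sqrt p)$, omit it, since $\|G\|=O_p(1)$. Otherwise normalize it, so that the inputs are asymptotically orthogonal with norm $\sqrt p$. Gaussian conditioning gives
$$Gv=\sum_ip^{-1}(v^TGv_i)\,v_i+z'+o(\sqrt p),$$
where $z'$ is a fresh standard Gaussian vector. This completes the induction. Moment bounds and the subsequence argument make the claim uniform in $D$.

With $\vartheta=1/(2\theta_+)$, the next observation in group $k$ can be written as $(\Sigma_0^{[k]}-\vartheta)^{1/2}z_k+\sqrt\vartheta z_k'$. Given the data, Step 2 and the claim place the first terms within $W_2=o(\sqrt p)$ of a centered Gaussian law. After adding the second terms, the Kullback–Leibler divergence is at most $W_2^2/(2\vartheta)=o(p)$ in expectation. The Gaussian law with matching covariance is at least as close. Hence
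$$I(B;\text{next observations}\mid\text{data})=\tfrac p2\,\kappa(\alpha,A)+o(p).$$
These increments are uniformly $O(p)$. Summing them gives the formula for $J$, and (5) gives its gradient.

*Step 4: monotonicity and bounds.* Let $C$ be the posterior covariance operator. Let $\mathcal E$ denote expectation followed by the normalized partial trace over symmetric matrices, so that $M_p=\mathcal EC$. For $\mathsf R_p=M_p^{-1}-A$, (5) gives
$$d\mathsf R_p[H]=M_p^{-1}\mathcal E\big[(C-M_p)H(C-M_p)\big]M_p^{-1}.\tag{8}$$
This is positive semidefinite when $H\succeq0$. Monotonicity in $\alpha$ holds because more samples decrease $M$.

The Cramér–Rao and Brascamp–Lieb inequalities for $\tilde\nu$ give
$$(A+\mathbb E_{\tilde\nu}\Lambda)^{-1}\preceq C\preceq\mathbb E_{\tilde\nu}(A+\Lambda)^{-1}.\tag{9}$$
Inversion is operator convex, and $Y\mapsto(A+Y^{-1})^{-1}$ is operator concave. Moreover, $\mathcal E\Lambda\to\alpha\operatorname{diag}(\gamma_k^2)$ and $\mathcal E\Lambda^{-1}\to\alpha^{-1}\operatorname{diag}(\mu_k^2)$. Jensen's inequality now gives (7). ∎

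Put $\mathsf A_t(R)=m(R+tI)^{-1}-R$. Comparison with the best linear estimator gives $\mathsf A_t(R)\succeq Q^{-1}+tI$. If $c$ is the posterior covariance in the edge experiment and $m=\mathbb Ec$, then (5) gives
$$d\mathsf A_t[H]=m^{-1}\mathbb E[(c-m)H(c-m)]\,m^{-1}.\tag{10}$$
So both maps in (3) are monotone, and $R_j$ is bounded by (7). The iteration therefore increases to the smallest solution of (2), which is nondecreasing in $\alpha$ and $t$.

For later use, we allow side information $y_{ij}=tb_{ij}+\sqrt t\,w_{ij}$, supplied to programs as the matrices $(y^{[k]}_{ij}/\sqrt p)$. Call $x\in\mathcal H$ *computable* if it is a limit of elements represented by outputs of fixed programs. Set
$$\mathcal B=\operatorname{span}\mathbf b,\qquad\mathcal G=\operatorname{span}\mathbf h\oplus\mathcal C,\qquad\mathcal P=\mathcal D\ominus\operatorname{span}(\mathbf b,\mathbf h).$$
Then $\mathcal H=\mathbb R1\oplus\mathcal B\oplus\mathcal G\oplus\mathcal P$. From now on all elements are self-adjoint. By Lemma 1, elements of $\mathcal G$ are Gaussian and independent of $(\mathbf b,\mathbf w)$. Elements of $\mathcal P$ are semicircular and free from $(\mathbf b,\mathbf h)$.

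**Lemma 3.** *With $R_j,A_j$ from (3), put $T_j=A_j-Q^{-1}$, $\xi_0=0$ and*
$$u_j=(A_{j-1}+R_j)\,E[\mathbf b\mid W^*(\mathbf s,\xi_{j-1})]-\xi_{j-1},\qquad\xi_j=(A_j+R_j)\,\mathbb E[\mathbf b\mid u_j,y]-u_j.$$
*The first conditional expectation is noncommutative and the second is classical. These tuples are computable, and*
$$u_j=R_j\mathbf b+g_j,\quad g_j\in\mathcal G^K,\quad\langle g_j,g_j\rangle=R_j,$$
$$\xi_j=T_j\mathbf b+\zeta_j,\quad\zeta_j\in\mathcal P^K,\quad\langle\zeta_j,\zeta_j\rangle=T_j.$$

**Proof.** The first conditional expectation is an $L^2$ limit of polynomials in bounded elements. The second is an odd Lipschitz function of $u_j+y$. Computability follows from Lemma 1.

Assume the assertion for $\xi_{j-1}$, and drop the subscripts. Lemma 2 applies, with $M^{-1}=Q^{-1}+T+R$. The projection property gives $\langle\hat{\mathbf b},\mathbf b\rangle=Q-M$ and $\langle\hat{\mathbf b},\xi\rangle=QT$. Hence $\langle\hat{\mathbf b},\zeta\rangle=MT$, and
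$$\langle u,\zeta\rangle=0,\qquad\langle u,\mathbf b\rangle=RQ,\qquad\langle u,u\rangle=RQ(M^{-1}-T)=R+RQR.$$
Thus $g=u-R\mathbf b$ has Gram matrix $R$ and is orthogonal to $1,\mathbf b,\zeta$. It lies in the Fock space over $\operatorname{span}(\mathbf b,\mathbf h,\zeta)$. Its $\mathcal D$-component therefore lies in $\operatorname{span}\mathbf h$, so $g\in\mathcal G^K$.

Consequently $(u_j,y)$ is an edge experiment with precision $R_j+tI$. The same calculation, with $R$ and $T$ exchanged, shows that $\zeta_j=\xi_j-T_j\mathbf b$ has Gram matrix $T_j$ and is orthogonal to $\mathbf b$ and $g_j$. It is a function of $(\mathbf b,\mathbf w,g_j)$, so it is orthogonal to all of $\mathcal G$. ∎

To finish the proof of Theorem 1, take $t=0$. The computable tuple $R_j^{-1}u_j$ equals $\mathbf b$ plus independent Gaussian noise with covariance $R_j^{-1}\to R_*^{-1}$. Choose programs approximating these tuples to within $1/j$, and let $j$ grow sufficiently slowly with $p$. Lemma 1(d) gives the joint limit. Conditioning on $b_{ij}\in H$ is justified because $b_{ij}$ has law $\pi$ for every $p$. Finally, (4) follows from (7). ∎

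### A.2. Proof of Theorem 2

Take $t=0$ and $\mathcal X_0=\{0\}$. Define increasing closed spaces
$$\mathcal U_j=L^2(W^*(\mathbf s,\mathcal X_{j-1}))\cap(\mathcal B\oplus\mathcal G),\qquad\mathcal X_j=L^2(\sigma(\mathcal U_j))\cap(\mathcal B\oplus\mathcal P).$$
They contain the coordinates of $u_j$ and $\xi_j$, respectively. We show by induction that
$$\mathcal U_j\subset\operatorname{span}u_j+(\mathcal G\ominus\operatorname{span}g_j),\qquad\mathcal X_j\subset\operatorname{span}\xi_j+(\mathcal P\ominus\operatorname{span}\zeta_j).\tag{11}$$

Assume the second inclusion for $j-1$. The additional elements are free from $(\mathbf b,\mathbf h,\zeta_{j-1})$, so
$$E[\mathbf b\mid W^*(\mathbf s,\mathcal X_{j-1})]=E[\mathbf b\mid W^*(\mathbf s,\xi_{j-1})].$$
Let $x=v^T\mathbf b+x'\in\mathcal U_j$ with $x'\in\mathcal G$. The definition of $u_j$ gives $\langle u_j,x\rangle=(Q^{-1}+R_j)Qv$, and hence $\langle g_j,x'\rangle=v$. If $q^Tg_j$ is the projection of $x'$ on $\operatorname{span}g_j$, then $R_jq=v$. So $x-q^Tu_j=x'-q^Tg_j$, which proves the first inclusion. The second follows in the same way, with independence in place of freeness.

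Put $\mathcal O_j=\mathbb R1+\mathcal U_j+\mathcal X_j$. By the Fock structure, an element of $L^2(W^*(\mathbf s,\mathcal X_j))$ has the same $\mathcal P$-component as some element of $\mathcal X_j$. Here the projection of $\mathcal X_j$ on $\mathcal P$ is closed because $\mathcal B$ is finite-dimensional. Subtracting that element and a constant leaves an element of $\mathcal U_{j+1}$. Thus $\mathbf s_k\in\mathcal O_1$, and spectral operations map $\mathcal O_j$ into $\mathcal O_{j+1}$.

Similarly, an odd function of $\mathcal U_j$ has the same $\mathcal G$-component as some element of $\mathcal U_j$. It therefore lies in $\mathcal U_j+\mathcal X_j$, so entrywise operations preserve $\mathcal O_j$.

All outputs of a fixed program thus represent elements of one $\mathcal O_j$. By (11), their limiting entries are functions of $u_j$ and of Gaussian variables independent of $(\mathbf b,u_j)$. Since $R_j\preceq R_*$, the experiment $u_j$ can be simulated by adding noise to $b+R_*^{-1/2}z$. ∎

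### A.3. Proofs of Theorem 3 and Corollary 1

*Part (i).* Define
$$\Phi(\alpha,t,R,A)=\iota(R+tI)+J(\alpha,A)-\tfrac12\log\det(I+A^{-1}R).$$
This function is $C^1$. By (5) and Lemma 2, its gradients in $R$ and $A$ vanish at solutions of (2).

Write $\Phi_*(\alpha,t)$ for its value at the smallest solution, and put $e_*(t)=\operatorname{tr}m(R_*(\alpha,t)+tI)$. Along the path in Condition 3, this solution is continuous and monotone, so it has locally finite length. Also $\Phi_*(\alpha',0)\to0$ as $\alpha'\to0$. The chain rule gives
$$\Phi_*(\alpha,t)=\int_0^\alpha\kappa(\alpha',A_*(\alpha',0))\,d\alpha'+\frac12\int_0^te_*(s)\,ds.\tag{12}$$

Let $I_p(t)=\binom p2^{-1}I(B;\text{samples},y)$. Let $e_p(t)$ be the minimum mean squared error of $b_{12}$ from the same data. By (5), $I_p'=e_p/2$ and $I_p$ is concave. Lemma 3 gives
$$\limsup e_p(t)\le e_*(t).\tag{13}$$

Next, let $\widetilde\Sigma^{[k]}$ be estimators based on the first $\lfloor\alpha'p\rfloor$ observations in each group. The conditional information in the next observations is at most
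$$\sum_k\mathbb E\,\mathrm{KL}\big(N(0,\Sigma_0^{[k]})\,\|\,N(0,\widetilde\Sigma^{[k]})\big).$$
Choose programs approximating $\hat{\boldsymbol\sigma}_k=E[\boldsymbol\sigma_k\mid W^*(\mathbf s,\xi_j)]$, with spectra clipped to $[1/\theta_+,1/\theta_-]$. Since $\tau(\hat{\boldsymbol\sigma}_k^{-1}\boldsymbol\sigma_k)=1$, letting $j\to\infty$ bounds this information by $\frac p2\kappa(\alpha',A_*(\alpha',0))+o(p)$. Summing over observations and using (12), (13) and Fatou's lemma, we get
$$\limsup I_p(t)\le\Phi_*(\alpha,t).$$

For the reverse inequality, let $t'\to\infty$. Then $R_*(\alpha,t')$ stays bounded, while $A_*(\alpha,t')\succeq t'I$. Hence $\kappa(\alpha',A_*(\alpha,t'))\to0$ uniformly in $\alpha'$, and so $J(\alpha,A_*(\alpha,t'))\to0$. Since $m(t'I)\preceq I/t'$, it follows that
$$\Phi_*(\alpha,t')-\iota(t'I)\to0.$$
The side information alone gives $I_p(t')\ge\iota(t'I)$. By (12) and (13),
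$$\liminf I_p(t)\ge\iota(t'I)-\frac12\int_t^{t'}e_*(s)\,ds=\Phi_*(\alpha,t)+\iota(t'I)-\Phi_*(\alpha,t').$$
Thus $I_p(t)\to\Phi_*(\alpha,t)$ for all $t\ge0$, which proves (i). By concavity, $e_p(t)\to e_*(t)$ for every $t>0$.

*Part (ii).* Fix $t>0$ and put $R=R_*(\alpha,t)$. Let $\rho_p$ be the posterior law of $b_{12}$ given the samples and all side information except $y_{12}$.

Lemma 3 and a diagonal argument give a statistic equal to $Rb_{12}+g_p+o_p(1)$, where $(b_{12},g_p)\to_D(b,R^{1/2}z)$. Here $g_p$ is a linear combination of $h_{12}$ and rescaled $(1,2)$ entries of chains, so it does not involve $w_{12}$.

Replace the input $y_{12}$ of this statistic by an independent $N(0,tI)$ vector, and call the result $\tilde u_p$. This amounts to shifting $w_{12}$ by the bounded vector $-\sqrt t\,b_{12}$, which is a contiguous change of law. Hence $\tilde u_p=Rb_{12}+g_p+o_p(1)$ as well.

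Take a subsequential limit $(\rho,u,b,y)$ of $(\rho_p,\tilde u_p,b_{12},y_{12})$. Given $(\rho,u)$, the vector $b$ has law $\rho$, and $y=tb+\sqrt t\,w$ with $w$ independent. The posterior mean is
$$\mathbb E[b\mid\rho,u,y]=\nabla_y\log\int e^{y^Tx-t|x|^2/2}\rho(dx).$$
It is continuous in $(\rho,y)$, so its mean squared error is $\lim e_p(t)=e_*(t)$. This is also the error of $\mathbb E[b\mid u,y]$, so the two conditional means agree almost surely.

The conditional density of $y$ is positive everywhere. Uniqueness of Laplace transforms therefore shows that $\rho$ is the law of $b$ given $u$. For continuous $\varphi$, it follows that
$$\liminf\mathbb E\operatorname{Var}(\varphi(b_{12})\mid\text{samples})\ge\mathbb E\operatorname{Var}(\varphi(b)\mid u).$$
As $t\to0$, Condition 3 sends the right side to the Bayes risk at precision $R_*$. By Theorem 1, $\eta_\varphi(\sqrt p\,\widehat\Theta_{d12})$ attains this risk, and orthogonality gives (ii). Bounded Borel functions follow by approximation in $L^2(\pi)$.

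*Part (iii).* Apply (ii) to the coordinates of $b$. The diagonal entries are known, apart from the negligible effect of clipping.

*Corollary 1.* For any test $\delta_p$, part (ii) gives
$$\mathbb E[\delta_p1_H(b_{ij})]=\mathbb E\big[\delta_p\,\eta_{1_H}(\sqrt p\,\widehat\Theta_{dij})\big]+o(1),$$
and likewise for $H^c$. Along a subsequence, $(\delta_p,\sqrt p\,\widehat\Theta_{dij})\to_D(\delta,x)$. The randomized test $\mathbb E[\delta\mid x]$ in the edge experiment has the same limiting level and power, so the Neyman–Pearson bound applies. The function $\eta_{1_H}$ is analytic and nonconstant, so its level sets are null. Theorem 1 then shows that the stated test attains the bound. ∎

### A.4. Proof of Theorem 4

Fix $t\ge0$ and put $F(R)=\mathsf R(\alpha,\mathsf A_t(R))$. We show that $F$ has only one fixed point. Each hypothesis persists when $\alpha$ decreases, so continuity of $F$ and (7) then give Condition 3.

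Write $F_p=\mathsf R_p\circ\mathsf A_t$, $\ell=\alpha\theta_+^{-2}$ and $L=\alpha\theta_-^{-2}$. The limit $F$ does not depend on the clipping levels, so these may be taken arbitrarily close to the spectral edges. By (9),
$$A+\ell\preceq C^{-1}\preceq A+L.$$
We suppress $o(1)$ terms in this and the other finite-$p$ bounds. Bounds on derivatives pass to $F$ after integration.

*Cases (a) and (b).* If $0\prec R\preceq\alpha\operatorname{diag}(\gamma_k^2)$, then $c\preceq R^{-1}$. In case (a) this is the Brascamp–Lieb inequality. In case (b) it follows from $\operatorname{tr}(Rc)\le1$.

Thus $cRc\preceq c$, and (10) gives $d\mathsf A_t[R]\preceq\mathsf A_t(R)$. Also $C(A+\ell)C\preceq C$, so (8) gives $d\mathsf R_p[A]\preceq\mathsf R_p-\ell I$. Hence $dF_p[R]\preceq F_p(R)-\ell I$. Integrating along a ray,
$$F(sR)\succeq sF(R)+(1-s)\ell I,\qquad0<s\le1.$$

For fixed points $R,R'$, let $s\le1$ be maximal with $sR\preceq R'$. Then $R'\succeq F(sR)\succeq sR+(1-s)\ell I$, which forces $s=1$. By symmetry, $R=R'$.

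*Case (c).* Let $\ell I\preceq R\preceq LI$, $A=\mathsf A_t(R)$ and $W=C^{-1}-A$. Combining (8) and (10) gives
$$dF_p[H]=\mathcal E\big[Z\,\mathbb E[(c-m)H(c-m)]\,Z^T\big],\qquad Z=(\mathsf R_p-W)\,C\,(A+R).$$
We have $\|\mathsf R_p-W\|\le L-\ell$ and $\|C(A+R)\|=\|I+C(R-W)\|\le L/\ell$. Comparison with the unbiased linear estimator gives $\mathbb E\|c\|^2\le K(K+2)/\ell^2$. The Lipschitz constant of $F$ is therefore at most $K(K+2)\chi^4(\chi^2-1)^2<1$.

*Case (d).* Put $x=\gamma_1\sqrt Q$. Then $\chi=((1+x)/(1-x))^2$, so $x\le2-\sqrt3$. Measure precisions in units of $\alpha\gamma_1^2$. The limiting spectral law of $\Lambda$ has
$$\text{mean }1,\qquad\text{variance }V=(1-x^2)^{-2}-1,\qquad\text{lower edge }\ell=(1+x)^{-4},$$
and $\mathbb E\Lambda^{-1}=(1+x^2)^2\le1+V$.

Let $f$ be the density of $\sqrt{R+t}\,b+z$. Then $(R+t)c-1=(\log f)''$. Integration by parts gives
$$\mathbb E[(\log f)'']^2=\mathbb E(f''/f)^2-\tfrac13\mathbb E(f'/f)^4\le\mathbb E(z^2-1)^2=2.$$
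By (10), $\mathsf A_t'\le2(A+R)^2/R^2$. By (8) and (9),
$$(A+\ell)\,\mathsf R_p'\le\mathcal EC^{-1}-M_p^{-1}\le1-\mathsf R_p.$$
Thus, almost everywhere, $F'(R)$ is bounded by the continuous function
$$\beta(R)=\frac{2(A+R)^2\,(1-F(R))}{R^2(A+\ell)},\qquad A=\mathsf A_t(R).$$

Convexity of the reciprocal gives
$$\mathbb E\frac{(\Lambda-1)^2}{A+\Lambda}\le\frac{A\,\mathbb E(\Lambda-1)^2+\mathbb E[(\Lambda-1)^2/\Lambda]}{(A+1)^2}\le\frac V{A+1}.$$
At a fixed point, (9) therefore yields
$$\frac1{A+R}\le\mathbb E\frac1{A+\Lambda}\le\frac1{A+1}+\frac V{(A+1)^3},\qquad\text{so}\qquad1-R\le\frac{V(A+R)}{(A+1)^2}.$$
By (7), $\ell\le R^2\le1$. The Cauchy–Schwarz inequality then gives
$$(A+R)^3\le(A+1)^2(A+R^2)\le(A+1)^2R^2(A+\ell)/\ell.$$
Consequently $\beta(R)\le2V(1+x)^4<0.84$ at every fixed point. So $F(R)-R$ is strictly decreasing near each of its zeros, and it has only one. ∎
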